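# The port threshold for graph pattern matching on trees and planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** A graph pattern is a graph with variables, each of which is attached at vertices called ports and may be replaced with a connected graph. Matching against trees is known to be solvable in polynomial time with two ports per variable and NP-complete with four. Yamasaki et al. (2009) asked about three ports on outerplanar graphs. We first show that this case is NP-complete, even on unlabeled trees. We then show that one restriction restores tractability far beyond outerplanar graphs. Call a pattern *solid* if each variable with at least three ports must stand for a single connected piece lying between its ports. Our main theorem is that solid patterns with at most three ports per variable can be matched in polynomial time against all planar graphs, and against all graphs that become planar after deleting a fixed number of vertices. Variables may occur anywhere, and degrees are unbounded. The problem becomes NP-complete with four ports on planar graphs, and with three ports on graphs with no $K_5$ minor. For every fixed bound of at least four ports, matching solid patterns on a minor-closed class is solvable in polynomial time if the class has bounded treewidth, and is NP-complete otherwise.

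**Keywords** Graph-structured pattern · Pattern matching · Hyperedge replacement · Planar graph · 2-satisfiability

## 1 Introduction

Graph data, such as collections of molecules, often share a framework whose parts are joined by substructures that vary from one example to the next. A common subgraph cannot express such a framework, but a term graph pattern (Uchida et al. 1995) can. Its variables are hyperedges that are replaced with graphs. To test a hypothesis or count the frequency of a pattern, one must solve the *matching problem*: is a given graph obtained from a given pattern by such replacements?

Most polynomial time matching algorithms allow at most two ports per variable. They cover trees (Miyahara et al. 2000), series parallel graphs (Takami et al. 2009), and patterns of bounded treewidth (Shoudai and Yamada 2017). Yamasaki et al. (2009) introduced block preserving patterns, whose variables have at most two ports and lie on no cycle. They reduced matching to isomorphism of blocks with lists of permitted images, a problem that is tractable for planar graphs (Klavík et al. 2016).

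A variable with two ports cannot describe an unknown piece that joins three known ones. With four ports, however, matching is NP-complete on trees (Miyahara et al. 2000), although any fixed number of ports can be handled on trees of bounded degree (Shoudai et al. 2018). Yamasaki et al. (2009, Sect. 6) left open whether three ports can be handled on outerplanar graphs. We answer this question and determine where additional ports can be afforded.

Firstly, we show that three ports make matching NP-complete on trees. The reduction exploits the freedom of a variable to occupy either one branch or two at the same vertex. A *solid* variable lacks this freedom: the graph replacing it must stay connected when its ports are deleted, and must have no edge between ports. A solid pattern imposes this condition on all variables with at least three ports. Thus every pattern with at most two ports per variable, including every block preserving pattern, is solid.

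Secondly, we prove the following results for solid patterns with at most $r$ ports per variable.

| Input graphs | Polynomial time | NP-complete |
|---|---|---|
| Bounded treewidth | every fixed $r$ | none |
| Planar, or planar after deleting a fixed number of vertices | $r\le 3$ | $r\ge 4$ |
| No $K_5$ minor | not considered here | $r\ge 3$ |

The main result is the planar algorithm for $r=3$. Even when the position of a pattern in a graph is roughly known, a vertex shared by two variables can move along a chain of cutpoints. Its position constrains the other ports of both variables, and these constraints can propagate through the whole graph. We cut the pattern and the graph into corresponding pieces, up to such movements, and show that planarity makes all the constraints expressible by clauses of length two.

Some ingredients have precedents. Connectivity conditions on replaced graphs appear in Lautemann's (1990) work on parsing with a fixed hyperedge replacement grammar. Section 4 combines the dynamic programming of Bodlaender's (1990) isomorphism test with the bipartite matching used in the algorithms above. The overlaps in Sect. 5 resemble the crossing separations of order three studied by Grohe (2016).

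Section 2 gives the definitions, and Sect. 3 settles the three-port question. Section 4 presents a general framework and treats bounded treewidth. Section 5 contains the planar algorithm, and Sect. 6 shows its limits. Section 7 lists remaining problems.

## 2 Graph patterns with solid variables

Graphs are finite and simple, with labels on vertices and edges. A set of edges is identified with the subgraph that it spans.

**Definition 1** (Graph pattern) A *pattern* $p$ consists of a graph $(V,E)$ and a finite family of *variables*. Each variable has a nonempty set of *ports* in $V$, is declared *free* or *solid*, and has a possibly empty set of *forbidden edge labels*. The pattern is *solid* if all variables with at least three ports are solid.

Edges and variables are called *elements*. We treat an element as a set of vertices and a pattern as a family of elements. The *incidence graph* $J(p)$ is the bipartite graph joining each element to its vertices. We call $p$ connected if $J(p)$ is connected.

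**Definition 2** (Match) A *match* of $p$ to a graph $G$ consists of a label-preserving injection $\varphi:V\to V(G)$ and a connected subgraph $G_g$ of $G$ for every element $g$, subject to the following conditions.

- (M1) The graphs $G_g$ are edge-disjoint, and together with $\varphi(V)$ they make up $G$.
- (M2) $V(G_g)\cap\varphi(V)=\varphi(g)$. The other vertices of $G_g$, which form its *interior*, belong to no $G_{g'}$ with $g'\ne g$.
- (M3) If $g$ is an edge, $G_g$ is a single edge with the same label. If $g$ is a variable, $G_g$ has no edge label forbidden by $g$.
- (M4) If $g$ is a solid variable, the interior of $G_g$ is nonempty and connected, and no edge of $G_g$ joins two ports.

Here the vertices of $\varphi(g)$ are also called ports. By (M4), every port of a solid variable has a neighbor in the interior. For a set $X$ of elements, $G_X$ denotes the union of the $G_g$ with $g\in X$.

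When all variables are free and no label is forbidden, this is the usual notion of matching by substitution into mutually distinct variables. Forbidden labels serve to prove Corollary 2. Our hardness results do not use them.

**Matching Problem**
**Input:** A connected pattern $p$ and a connected graph $G$.
**Problem:** Is there a match of $p$ to $G$?

The problem is in NP. The next proposition lets us use vertex labels freely in reductions.

**Proposition 1** *Suppose that $p$ and $G$ each have at least two vertices, that there is only one edge label, and that no label is forbidden. Then an equivalent unlabeled input can be constructed in polynomial time by attaching trees to the vertices of $p$ and $G$.*

*Proof* Number the vertex labels $1,2,\dots$, and let $M=|V(G)|$. For each vertex $v$ with label $i$, in either $p$ or $G$, add a neighbor $s_v$ and $M+i$ leaves adjacent to $s_v$. Erase the labels. Every old match extends to the new input.

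Conversely, a match preserves the degree of any vertex that is not a port. It therefore maps $s_v$ to some $s_w$, where $v$ and $w$ had the same label. It maps the leaves at $s_v$ onto those at $s_w$, and hence maps $v$ to $w$. Every remaining added tree hangs from an interior vertex of some $G_h$ and lies in that interior. Deleting the added trees gives a match of the old input. □

## 3 NP-completeness of matching with three ports

All our reductions start from the following NP-complete problem (Dahlhaus et al. 1994). We say *atom* for a Boolean variable of its input.

**Restricted Planar Satisfiability**
**Input:** A CNF formula with a planar atom–clause incidence graph. Every clause has two or three literals. Every atom occurs in three clauses, twice positively and once negatively.
**Problem:** Is the formula satisfiable?

We may assume that the incidence graph is connected.

**Theorem 1** *The Matching Problem is NP-complete for unlabeled patterns with free variables of at most three ports, even if both $G$ and $J(p)$ are trees.*

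*Proof* The tree $G$ has a root with a unique label and one *branch* for each occurrence of a literal. A branch consists of a child of the root and some leaves below that child. The children of the root have a label that does not occur in the pattern.

The branch of an occurrence in clause $C$ has a leaf labeled $C$. For each atom $x$, the two positive branches have an additional leaf labeled $a_x$ and $b_x$, respectively. The negative branch has two additional leaves, labeled $a_x$ and $b_x$.

The pattern has a vertex $u$ with the root label and one vertex for each label $C,a_x,b_x$. Its elements are the free variables $\{u,C\}$ and $\{u,a_x,b_x\}$.

In a match, each child of the root is an interior vertex, so its entire branch belongs to one variable. The variable $\{u,C\}$ owns the branch of some literal of $C$. If a clause owns the negative branch of $x$, then $\{u,a_x,b_x\}$ must own both positive branches. Hence the literals owned by clauses are consistent, and the formula is satisfiable.

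Conversely, take a satisfying assignment. Give each clause the branch of one true literal. Give $\{u,a_x,b_x\}$ the negative branch of $x$ if $x$ is true, and both positive branches otherwise. Map the ports to the corresponding leaves, and give all remaining branches to an arbitrary variable. This is a match. Proposition 1 removes the labels.  □

Trees are outerplanar, so the question of Yamasaki et al. (2009) has a negative answer unless $\mathrm P=\mathrm{NP}$.

## 4 A pattern matching algorithm for solid patterns

### 4.1 General framework

In Sects. 4 and 5, patterns are solid and the number of ports per variable is bounded by a constant.

At each port of a free two-port variable, add a free one-port variable with the same forbidden labels. This does not change the answer. After this addition we may, and do, include the following condition in the definition of a match.

- (M5) If $h$ is a free two-port variable, each component of the interior of $G_h$ is adjacent to both ports.

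Indeed, any other component can be given to an added variable.

An *instance* is a triple $(P,G,\beta)$, where $P$ is a pattern, $G$ is a graph, and $\beta$ is a bijection between specified sets of *terminals* in $P$ and $G$. Every component of $J(P)$ and of $G$ must contain a terminal. A match of the instance is a match extending $\beta$. Instances in which $\beta$ does not preserve labels are rejected at once.

For a vertex set $S$, consider the equivalence relation on elements generated by sharing a vertex outside $S$. Its classes are the *$S$-fragments*. The *attachments* of a fragment are its vertices in $S$. The same definitions apply to graphs. For fixed $k$, there are only polynomially many fragments with at most $k$ attachments, over all choices of $S$.

A *fragment pair* is an instance consisting of a pattern fragment and a graph fragment, with their attachments as terminals. If the pattern fragment has one element, the pair is decided directly by trying all images of its vertices.

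**Lemma 1** *Fix a match of an instance, and let $S$ contain the terminals. Let $Q$ be an $S$-fragment with attachment set $T$. Then the edges of $G_Q$ form a union of $\varphi(S)$-fragments, each with attachment set $\varphi(T)$. They form exactly one fragment unless $Q$ is a single free variable contained in $S$.*

*Proof* For a single element contained in $S$, this follows from (M2)–(M5). Otherwise each $g\in Q$ has a vertex outside $S$. The same conditions show that all edges of $G_g$ lie in one fragment, which contains $\varphi(g)$. These fragments coincide along chains of elements sharing vertices outside $S$. Finally, $G_Q$ shares only vertices of $\varphi(S)$ with the rest of $G$. □

**Lemma 2** *Let $S$ contain the terminals, and let $\psi:S\to V(G)$ be a label-preserving injection extending $\beta$. Given the answers for the pairs of $S$-fragments and $\psi(S)$-fragments whose attachments correspond under $\psi$, one can decide in polynomial time whether $\psi$ extends to a match.*

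*Proof* Form a bipartite graph. Its left nodes are the $S$-fragments, except free one-port variables contained in $S$. Its right nodes are the $\psi(S)$-fragments. Join two nodes if their pair has a match.

Call a right node *optional* if its attachment set is $\psi(h)$ for some free variable $h\subseteq S$ that permits all its edge labels. By Lemma 1, $\psi$ extends if and only if some matching covers all left nodes and all nonoptional right nodes. This is a weighted bipartite matching problem. □

The test stays sound if some positive answers are replaced with negative ones. It finds any match whose pairs are all answered positively.

### 4.2 Patterns of bounded treewidth

The *primal graph* of a pattern joins two vertices when they lie in a common element.

**Theorem 2** *For fixed $k$, the Matching Problem is solvable in polynomial time for solid patterns whose primal graph has treewidth at most $k$, with no restriction on $G$.*

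*Proof* Compute an elimination ordering $v_1,\dots,v_n$ of width at most $k$ (Arnborg et al. 1987). Thus the component $D_i$ containing $v_i$, in the primal graph induced by $\{v_1,\dots,v_i\}$, has at most $k$ neighbors in the whole primal graph. The elements meeting $D_i$ form a fragment $P_i$ whose attachments are these neighbors.

In increasing order of $i$, decide all pairs consisting of $P_i$ and a fragment of $G$. To do so, add $v_i$ to the terminals, try every image for it, and apply Lemma 2. Each resulting pattern fragment is a single element or some $P_j$ with $j<i$. The last step, applied to $P_n=p$ and $G$, gives the answer. □

**Corollary 1** *For fixed $r$ and $k$, solid patterns with at most $r$ ports per variable can be matched in polynomial time against graphs of treewidth at most $k$.*

*Proof* Assume $r,k\ge2$. If a match exists, $J(p)$ is obtained from a multigraph minor of $G$ by subdividing edges and adding leaves. It therefore has treewidth at most $k$. Replacing each element in a tree decomposition by its vertices bounds the treewidth of the primal graph by $r(k+1)$. Reject if this bound fails, and otherwise use Theorem 2. □

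## 5 A pattern matching algorithm for planar graphs

Throughout this section, every variable has at most three ports.

An instance is *flat* if its graph stays planar after adding an *outer vertex* adjacent to all terminals. Equivalently, the graph can be drawn in a disk with its terminals on the boundary. An instance is *simple* if it has at least three terminals and is a fragment pair.

### 5.1 Soft terminals and cuts

The following notion records whether a variable can afford to lose an interior vertex.

**Definition 3** (Soft terminal) A terminal $t$ may be marked *soft* if it lies in exactly one element, this element is a solid variable $h$, and $\beta(t)$ has degree one. Given a match, *retracting* $t$ means deleting $\beta(t)$ from $G_h$ and making its neighbor a port instead.

A match *tolerates* a set $I$ of soft terminals if, after all members of $I$ are retracted, the graph of each solid variable has distinct ports and satisfies (M4). For an instance $\mathcal I$, let $\mathcal R(\mathcal I)$ be the family of sets tolerated by some match.

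Undoing a retraction preserves (M4), so the sets tolerated by a match are closed under taking subsets. Also, $\mathcal R(\mathcal I)$ is nonempty exactly when $\mathcal I$ has a match.

To *split* an instance, group the fragments determined by its terminals according to their attachment sets. Each group gives an instance, called a *part*, with that attachment set as its terminals.

**Lemma 3** *Let $\mathcal I$ be flat. If it has a match, each part with at least three terminals is simple, and each soft terminal occurs in just one part. Whenever these two conditions hold, $I\in\mathcal R(\mathcal I)$ if and only if each part has a match tolerating its share of $I$.*

*Proof* Two graph fragments with three common attachments would give a $K_{3,3}$ minor together with the outer vertex. The assertions now follow from Lemma 1. □

For a set $X$ of elements, let $\partial X$ consist of the vertices of $X$ that are terminals or lie in an element outside $X$. Define $\partial F$ in the same way for an edge set $F$ of $G$.

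**Definition 4** (Cut) A *cut* is a triple $(X,F,\alpha)$, where $X\subseteq P$, $F\subseteq E(G)$, and $\alpha:\partial X\to\partial F$ is a bijection that agrees with $\beta$ on terminals and maps nonterminals to nonterminals.

Let $N$ be the set of nonterminals $x\in\partial X$ that lie in exactly one element $h_x$ outside $X$, where $h_x$ has three ports. The cut defines two instances.

- The *inner instance* consists of $X$ and $F$, with terminals given by $\alpha$, modified as follows for each $x\in N$. Add a new vertex $x'$ and a solid *dummy variable* $\{x,x'\}$ with the same forbidden labels as $h_x$. Attach a path of length two at $\alpha(x)$. Replace the terminal $x$ by the soft terminal $x'$, mapped to the far end of this path.
- The *outer instance* consists of the elements outside $X$ and the edges outside $F$, with terminals given by $\beta\cup\alpha$, modified as follows for each $x\in N$. Attach a new leaf at $\alpha(x)$, map $x$ to this leaf instead of $\alpha(x)$, and mark $x$ soft.

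New edges receive a label that is never forbidden, and new terminals receive matching labels. An old soft terminal remains soft in the instance containing its element.

Given a match, a *segment* of a solid $G_h$ at a port $x$ is a set of its edges that

- contains every edge of $G_h$ at $\varphi(x)$,
- touches no other port, and
- shares exactly one vertex with the remaining edges of $G_h$.

The shared vertex is interior and is called the *end* of the segment. By (M4), deleting $\varphi(x)$ leaves the segment connected.

A match *respects* the cut if the following conditions hold.

- All edges of $G_X$ lie in $F$.
- For $h\notin X$, the edges of $G_h$ in $F$, if any, form a segment at a member of $N$.
- For $x\in\partial X$, the vertex $\alpha(x)$ is the end of the segment at $x$ if there is one, and is $\varphi(x)$ otherwise.

**Lemma 4** *Suppose that every match of $\mathcal I$ respects a cut with inner instance $\mathcal I_1$ and outer instance $\mathcal I_2$. Then $I\in\mathcal R(\mathcal I)$ if and only if there are $I_1\in\mathcal R(\mathcal I_1)$ and $I_2\in\mathcal R(\mathcal I_2)$ such that the old soft terminals in $I_1\cup I_2$ form $I$, and*

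$$x'\in I_1\quad\text{or}\quad x\in I_2\qquad\text{for every }x\in N.\tag{1}$$

*Proof* Take a match tolerating $I$, and let $x\in N$. If there is no segment at $x$, give the dummy variable its added path and give $h_x$ its added edge. Retracting $x$ in the outer instance undoes this addition. Put $x$ in $I_2$.

If there is a segment at $x$, give the dummy variable the segment and the added path. This tolerates $x'$, which we put in $I_1$. In $G_{h_x}$, replace the segment with the added edge. The end of the segment separates $\varphi(x)$ from the rest of $G_{h_x}$, so by (M4) it is still interior after retracting $I$. The replacement therefore preserves (M4), with or without those retractions. Distributing $I$ between $I_1$ and $I_2$ proves one direction.

Conversely, take matches tolerating $I_1$ and $I_2$. For $x\in N$, the inner match makes $\alpha(x)$ either the image of $x$ or an interior vertex of the dummy variable.

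In the first case, the dummy variable has only its added path. Retracting $x'$ would leave an edge between ports, so (1) gives $x\in I_2$. Retract $x$ in the outer match, and discard the dummy variable and its path.

In the second case, replace the added edge in $G_{h_x}$ with the part of the dummy variable's graph that lies in $F$. After the image of $x$ is deleted, this part is connected and contains $\alpha(x)$. The replacement thus preserves (M4), also after retracting $I$, and introduces no forbidden label.

The two matches now combine into a match of $\mathcal I$ tolerating $I$. □

### 5.2 Finding a cut

The next lemma is the central step. It finds corresponding pieces of the pattern and the graph without knowing any match.

**Lemma 5** *Let $\mathcal I=(P,G,\beta)$ be simple and flat. Suppose that either*

*(a) it has at least four terminals, or*

*(b) it has three terminals, all soft, and $P$ has at least two elements.*

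*In polynomial time, one can conclude that there is no match, or find a cut $(X,F,\alpha)$ with these properties.*

1. *Every match respects the cut, and its inner and outer instances are flat.*
2. *$\emptyset\ne X\ne P$, the set $\partial X$ contains a terminal, and $|\partial X|\in\{2,3\}$.*
3. *If $|\partial X|=3$, then $X$ contains a three-port variable. In case (b), so does $P\setminus X$.*

*Proof* We give a construction depending only on $\mathcal I$. We fix an arbitrary match and show that the construction succeeds and that this match respects its output. A failure of the construction, or of any of the other stated properties, then certifies that there is no match.

For sets of elements or edges, write $\kappa(Y)=|\partial Y|$. This function is submodular, as is seen one vertex at a time. Let $\mu(Y)$ be the minimum of $\kappa$ over supersets of $Y$. The minimizers are closed under union, so there is a largest one, $\operatorname{cl}(Y)$. It is computable by submodular minimization (Grötschel et al. 1981). The same holds if specified members are excluded from the supersets. Note also that $\partial G_Y\subseteq\varphi(\partial Y)$.

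A path in $J(P)$ between pattern vertices *lifts* to $G$ by traversing each element through an edge or through its interior. Disjoint paths have disjoint lifts.

**Step 1: identifying a first element.** Draw $G$ in a disk and choose a terminal $t$. In case (b), choose it so that its variable $h$ has $\mu(\{h\})=2$, if possible. Put $w=\beta(t)$. Order the other terminals along the boundary, starting from $w$. Let $e$ be the first edge at $w$, counted from the boundary arc leading to the first of them.

Since the instance is simple, every set containing an element at $t$, or an edge at $w$, has $\kappa\ge2$. We also have the following fact.

(∗) *If elements $g,g'$ contain $t$ and $\mu(\{g,g'\})\ge3$, then $J(P)-t$ has paths from $g$ and from $g'$ to terminals that share no pattern vertex. Here $g=g'$ is allowed.*

Indeed, each of $g,g'$ has a path to a terminal in $J(P)-t$. If one pattern vertex $z$ met all these paths, the elements reachable from $g$ or $g'$ in $J(P)-t-z$ would have boundary contained in $\{t,z\}$. So (∗) follows from the max-flow min-cut theorem, with unit capacities on pattern vertices and on two source arcs. Because elements have at most three vertices, the paths share no element other than a common start.

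Let $g$ be the element with $e\in G_g$ in our fixed match. Contract the interiors of solid variables, keeping one edge to each port. Reduce the graphs of free two-port variables to paths, and represent free one-port variables by leaves. Keeping $e$ throughout, we obtain a drawing of $J(P)$ with the same order of terminals, in which $g$ is first at $t$.

The algorithm computes any disk drawing of $J(P)$ with this order of terminals, by a planarity test. Let $g_0$ be its first element at $t$. Then

$$g=g_0\quad\text{or}\quad\mu(\{g,g_0\})=2.\tag{2}$$

Otherwise (∗) gives disjoint paths whose ends determine the order of $g$ and $g_0$ at $t$ in both drawings, a contradiction.

**Step 2: constructing $X$ and $F$.** Put $j=\mu(\{g_0\})\in\{2,3\}$. We first find a set $Z$ of edges, called the *seed*, with $\mu(Z)=j$.

If $j=2$, let $Z=\{e\}$. By (2), $g\in\operatorname{cl}(\{g_0\})$.

If $j=3$, then $g=g_0$ is a three-port variable. Write $\partial\operatorname{cl}(\{e\})=\{w,v\}$. Every path that starts with $e$ and leads from $w$ to another terminal meets $v$. By (∗), the other two ports of $G_g$ have disjoint paths to terminals that avoid $w$ and the interior of $G_g$. This interior is connected and contains an end of $e$, so it must contain $v$.

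Let $Z$ consist of $e$ and all edges at $v$. Then $Z\subseteq E(G_g)$. The nonterminal $v$ has an edge outside $\operatorname{cl}(\{e\})$, so $\mu(Z)=3$.

Let $X$ be the largest set containing $g_0$ with $\kappa(X)=j$, and let $F$ be the largest superset of $Z$ with $\kappa(F)=j$, subject to the following exception.

In case (b) with $j=3$, the variables $h_1=g_0,h_2,h_3$ at the terminals $t_1=t,t_2,t_3$ all have $\mu=3$. They are distinct: if one contained two terminals, the remaining elements would have boundary of size two and would include the variable at the third. Construct seeds $Z_2,Z_3$ for $t_2,t_3$ as above, so that $Z_i\subseteq E(G_{h_i})$ and $\mu(Z_i)=3$. Exclude $h_2,h_3$ when choosing $X$, and exclude $Z_2\cup Z_3$ when choosing $F$.

Properties 2 and 3 now hold. Moreover, $E(G_X)$ is a candidate for $F$, so

$$Z\subseteq E(G_X)\subseteq F.$$

We use two facts about $F$.

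- (i) Every superset of $Z$ has $\kappa\ge j$.
- (ii) If $E(G_h)\not\subseteq F$, then $\kappa(F\cup E(G_h))>j$.

Fact (ii) follows from maximality unless $h$ was excluded, say $h=h_2$. In that case, suppose that $F\cup E(G_{h_2})$ has at most three boundary vertices. Two of them are the leaves $\beta(t_1)$ and $\beta(t_2)$. Its complement therefore has at most two boundary vertices, counting $\beta(t_3)$. But the complement contains $Z_3$, a contradiction.

**Step 3: comparing $F$ with $G_X$.** Suppose that $F$ contains some but not all edges of $G_h$. Then $h\notin X$. Let $Y$ be the set of interior vertices of $G_h$ in $\partial F$, and let $m$ be the number of its ports not touched by $F$.

Adding all of $G_h$ to $F$ increases $\kappa$ by at most $m-|Y|$. Hence $m>|Y|$ by (ii). If $Y$ were empty, $F$ would contain a whole $\varphi(h)$-fragment of $G_h$. Such a fragment touches every port, giving $m=0$. Thus $|Y|\ge1$ and $m\ge2$.

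Deleting the edges of $G_h$ from $F$ removes $Y$ from the boundary and retains $Z$. By (i), at least $|Y|$ vertices must enter the boundary. These are ports of $G_h$ in $V(F)\setminus\partial F$. There are at most three ports, so

$$m=2,\qquad Y=\{a_h\},$$

and the third port $x_h$ is a nonterminal with all edges at $\varphi(x_h)$ in $F$. In particular, $F\cap E(G_h)$ is a segment at $x_h$ with end $a_h$.

Delete all these segments from $F$, obtaining $F'$. Its boundary is contained in the set obtained from $\partial F$ by replacing each $a_h$ with $\varphi(x_h)$. By (i), equality holds and the vertices $x_h$ are distinct.

Let $X'$ consist of the elements $h$ for which $G_h$ is a subgraph of $F'$. Then $\varphi(\partial X')\subseteq\partial F'$, and $X'$ contains $g_0$ but no excluded element. Maximality gives $X'\subseteq X$. Consequently $F'=E(G_X)$ and $\partial F'=\varphi(\partial X)$.

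By maximality, $X$ contains all one-port variables at its vertices. It follows that $h$ is the only element outside $X$ containing $x_h$, so $x_h\in N$. Define $\alpha(x_h)=a_h$, and $\alpha(x)=\varphi(x)$ for every other $x\in\partial X$. Our match respects the cut $(X,F,\alpha)$.

**Step 4: computing $\alpha$.** We have $\alpha(t)=w$, which determines $\alpha$ when $j=2$.

Let $j=3$. Compute two paths from $g_0$ as in (∗), and name them $\pi_1,\pi_2$ in the order of their terminal ends. Each meets $\partial X\setminus\{t\}$ exactly once, say in $x_1$ and $x_2$. The lift of $\pi_i$ passes through $\alpha(x_i)$. Indeed, if $x_i=x_h$, the path continues through $h$, and its lift leaves the segment at $a_h$. The lifts are disjoint and avoid $w$, so each meets $\partial F$ only once and uses no edge of $F$ afterwards.

The component of $G-\partial F$ containing $v$ contains the interior of $G_{g_0}$. It is therefore adjacent to all three vertices of $\partial F$. Compute a tree $T\subseteq F$ that contains $e$ and whose leaves are exactly $\partial F$.

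Extend $T$ by the portions of the lifts after $\alpha(x_1)$ and $\alpha(x_2)$. The resulting tree has three leaves, all on the boundary of the disk. Their boundary order equals the order of the three branches around the center of $T$. Thus the drawing of $T$ determines which of its leaves is $\alpha(x_1)$, independently of the match.

**Step 5: flatness.** If $j=2$, take a path starting with $e$ from $w$ to another terminal, and let $T$ be its portion up to the second vertex of $\partial F$.

For either value of $j$, there are now disjoint paths outside $F$ from the vertices of $\partial F$ to terminals. These paths show that $F$ is flat with terminals $\partial F$, and hence that the inner instance is flat.

Since $e$ is first at $w$, we can subdivide $e$ and join the new vertex to the outer vertex while preserving planarity. Contract the nonleaf vertices of $T$ into the outer vertex, and delete the rest of $F$. The outer vertex is then adjacent to all of $\partial F$, so the outer instance is flat. □

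### 5.3 Clauses of length two suffice

Identify a set of soft terminals with its characteristic vector. Call a family of such sets *2-definable* if it is the solution set of a CNF formula with at most two literals per clause. Every family on at most two terminals is 2-definable. The property is preserved by conjunction and, by resolution, by existential quantification.

**Lemma 6** *For every flat instance $\mathcal I$, the family $\mathcal R(\mathcal I)$ is 2-definable.*

*Proof* By Lemma 3, it suffices to consider simple instances with a match and at least three soft terminals.

First suppose that the pattern is a single variable. Since $\mathcal R(\mathcal I)$ is closed under subsets, we need only show that if every pair of terminals is tolerated, then so is the triple. Let $v_1,v_2,v_3$ be the neighbors of the three terminal leaves. They are distinct and pairwise nonadjacent, because every pair is tolerated.

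Delete the three leaves and $v_1,v_2,v_3$. Some vertex remains, since the graph is connected. Retracting the first two terminals leaves a connected interior, so each remaining component is adjacent to $v_3$. Likewise, it is adjacent to $v_1$ and $v_2$. Two such components would give a $K_{3,3}$ minor together with the outer vertex. Hence there is exactly one, and the triple is tolerated.

For the general case, use lexicographic induction on $(a,b,c)$. Here $a$ counts three-port variables, $b$ is $1$ if there are at least four terminals and $0$ otherwise, and $c$ counts elements.

Apply Lemma 5. By Lemmas 3 and 4, it suffices to show that every simple part of the inner and outer instances precedes $\mathcal I$ in this order.

If $|\partial X|=2$, the inner instance has no simple part. The outer instance has fewer elements, and $a$ does not increase. In case (b), the terminal in $\partial X$ becomes isolated in the outer instance, so its parts still have at most three terminals.

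If $|\partial X|=3$, the outer instance has smaller $a$. The inner instance has three terminals, and its dummy variables have only two ports. In case (a) it has smaller $b$ and no larger $a$. In case (b) it has smaller $a$. □

### 5.4 The algorithm

**Theorem 3** *The Matching Problem is solvable in polynomial time for solid patterns with at most three ports per variable and planar input graphs.*

*Proof* Denote the input by $(p,G^*)$. We compute a table deciding all flat fragment pairs $(Q,F,\beta)$ with one to six terminals, where $Q$ is a fragment of $p$ and $F$ is a fragment of $G^*$. There are polynomially many entries, and we process them in increasing order of $|Q|$.

Whenever Lemma 2 is used, pairs with one pattern element are decided directly. Other pairs are looked up, and are answered negatively if they are not in the table. We may thus assume $|Q|\ge2$.

*Entries with at most three terminals.* Try each element $g$ containing a terminal, and all images of its vertices. Add these vertices to the terminals and apply Lemma 2. Each resulting fragment has fewer than $|Q|$ elements and at most five attachments.

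To see that no match is missed, draw $F$ in a disk and choose $g$ whose graph contains the first edge at a terminal. This graph contains a tree through that edge whose leaves are its ports. As in Step 5 of Lemma 5, all the other resulting fragments are flat. Their answers are therefore available.

*Entries with at least four terminals.* Start with no soft terminals, and use the procedure in Fig. 1. It associates a Boolean unknown $b_t$ with every soft terminal $t$ that it creates.

```
Procedure MatchFragments(Q, F, β)
1  W := {(Q, F, β)};  Φ := true
2  while W contains an instance with at least four terminals do
3      remove it, and find a cut by Lemma 5
4      add (b_x' or b_x) to Φ for every x in N
5      add the inner instance and the parts of the outer instance to W
6      if Lemma 3 or Lemma 5 shows that there is no match, return FALSE
7  for each instance I in W do
8      compute R(I), and add to Φ clauses of length at most two defining it
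9  return whether Φ is satisfiable
```
**Fig. 1** Deciding a flat fragment pair with at least four terminals

Every cut moves at least one element of $Q$ into an inner instance, which is never cut again. So there are at most $|Q|$ cuts. By Lemmas 3 and 4, the formula is satisfiable exactly when the pair has a match. The clauses in line 8 exist by Lemma 6. They involve at most three unknowns and can be read off from $\mathcal R(\mathcal I)$. Line 9 is 2-satisfiability, which takes linear time (Aspvall et al. 1979).

It remains to compute $\mathcal R(\mathcal I)$ in line 8. There are at most eight sets $I$ to test. Call a variable *exposed* if it contains a soft terminal. Let $S$ consist of the terminals and the ports of the at most three exposed variables. Try all images of $S$ and apply Lemma 2. For an exposed variable, the direct test also checks (M4) after retracting its ports in $I$.

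We claim that every pair with at least two pattern elements that occurs in a match is an earlier table entry.

First, its two sides are fragments of $p$ and $G^*$. Every dummy variable is exposed, so each pattern vertex outside $S$ lies in exactly the same elements as in $p$. Every nonterminal graph vertex either has the same edges as in $G^*$ or lies on an added path or edge ending at a soft terminal. By (M4), such a path or edge belongs entirely to the graph of an exposed variable.

Second, the pair has at most six attachments. A soft terminal is not an attachment of this pair, and its variable contributes at most two other vertices to $S$.

Third, the pair is flat. For each exposed variable, contract its interior and one of its soft terminals into the outer vertex. This makes the outer vertex adjacent to all possible attachments.

Finally, the pair has fewer than $|Q|$ elements, because the first cut divides $Q$ properly. This proves the claim, so each table entry takes polynomial time.

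To answer the original problem, fix one vertex of $p$, try every image, and apply Lemma 2. Every fragment of a planar graph with one attachment is flat. □

**Corollary 2** *For every fixed $c$, Theorem 3 also holds for input graphs that become planar after deleting at most $c$ vertices.*

*Proof* Find such a set $A$ by exhaustive search. By Theorem 3 we may assume that it is nonempty. In any match, each vertex of $A$ is an image or is interior to a variable. Hence there is a set $S$ of at most $3c$ pattern vertices such that each vertex of $A$ lies in $\varphi(S)$ or in $G_h$ for a variable $h\subseteq S$.

Try all choices of $S$ and its images, and apply Lemma 2. It suffices to decide pairs $(Q,F,\beta)$ where $|Q|\ge2$ and deleting the terminals from $F$ leaves a nonempty planar graph.

For each terminal $s$, split $\beta(s)$ into leaves, one for each incident edge. Split $s$ into copies, one for each incident element. Give these leaves and copies a fresh label for $s$, and tag the labels of their incident edges with $s$. Each variable retains its old prohibitions, regardless of tags, and also forbids the tags of all terminals that are not its ports. We obtain a connected solid pattern $Q'$ and a connected planar graph $F'$.

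A match of the pair gives a match of $Q'$ to $F'$: map each copy of a terminal to one leaf belonging to its element, and make the remaining leaves interior. Conversely, identify the copies and leaves again. The tags ensure that each variable touches only its own ports. Removing the surplus leaves from a solid interior leaves it connected and nonempty, and creates no edge between ports. Condition (M5) is restored using the one-port variables of Sect. 4.1. Thus Theorem 3, applied to $(Q',F')$, decides the pair. □

## 6 Limits of the planar algorithm

Theorem 3 uses the bound of three ports in Lemma 5, and the absence of a $K_{3,3}$ minor in Lemma 6. Relaxing either hypothesis allows clauses of length three to be encoded.

**Theorem 4** *The Matching Problem is NP-complete for unlabeled patterns all of whose variables are solid, in each of these cases.*

1. *Variables have at most four ports, and $G$ is planar.*
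2. *Variables have at most three ports, and $G$ has no $K_5$ minor.*

*Proof* We reduce from Restricted Planar Satisfiability. For each occurrence $o$ of a literal, the graph has adjacent vertices $s_o,s'_o$, both labeled $o$. The pattern has one vertex $o$ with that label. Call $o$ *active* in a match if it is mapped to $s_o$. Graph vertices whose labels are not specified receive a label absent from the pattern. The pattern has no edges.

For each atom $x$, add a graph vertex $c_x$ adjacent to its three vertices $s_o$. Join the vertex $s_o$ of its negative occurrence to those of its two positive occurrences. Add a pattern variable $h_x$ whose ports are the three occurrences.

By (M4), no two images are adjacent. So the active literals of any match are consistent. Conversely, for any consistent choice of active occurrences, $h_x$ can take the interior consisting of $c_x$ and its inactive vertices $s_o$.

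*Case 1.* For each clause $C$, add a vertex $c_C$ adjacent to its vertices $s'_o$. For each of these, add a vertex $z_o$ labeled $C$ and adjacent to $s'_o$ and $c_C$. The pattern has one vertex labeled $C$. This vertex and the occurrences in $C$ are the ports of a variable $h_C$. The graph is planar, since each vertex of the formula's incidence graph is replaced with a gadget drawn in a disk.

In a match, the vertex labeled $C$ maps to some $z_o$. Its neighbor $s'_o$ cannot be an image, so $o$ is active. Hence the formula is satisfiable.

Conversely, activate one true occurrence $o$ in each clause $C$, and map the vertex labeled $C$ to $z_o$. Give $h_C$ the interior consisting of $c_C$, $s'_o$, and the other vertices labeled $C$. This gives a match.

*Case 2.* If a clause has only two occurrences, give it a third graph vertex $s'$ and a third pattern vertex, sharing a private label. For each clause $C$, add two nonadjacent vertices $c_C,c'_C$, each adjacent to its three vertices $s'$. The variable $h_C$ has the three corresponding pattern vertices as ports.

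If no occurrence in $C$ is active, each of $c_C,c'_C$ must be the entire interior of a variable with these three ports. There is only one such variable, so this is impossible. Conversely, if one occurrence $o$ is active, then $\{c_C,c'_C,s'_o\}$ is a valid interior for $h_C$. So a match exists exactly when the formula is satisfiable.

Replacing each pair $c_C,c'_C$ with a triangle on its neighbors gives a planar graph. Our graph is a subgraph of one obtained from this planar graph by gluing copies of $K_4$ along triangles. It therefore has no $K_5$ minor.

In both cases, Proposition 1 removes the labels without leaving the graph class. □

**Corollary 3** *Fix $r\ge4$ and a minor-closed class $\mathcal C$. Matching solid patterns with at most $r$ ports per variable against graphs in $\mathcal C$ is solvable in polynomial time if $\mathcal C$ has bounded treewidth, and is NP-complete otherwise.*

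*Proof* A minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour 1986). Apply Corollary 1 and Theorem 4. □

## 7 Conclusion and future work

Assuming $\mathrm P\ne\mathrm{NP}$, the number of ports that permits polynomial time matching is now determined for trees, outerplanar graphs and planar graphs. With free variables it is two in all three classes. For solid patterns, any fixed number can be handled on trees and outerplanar graphs, and the limit on planar graphs is three.

Several problems remain. We have not classified all minor-closed classes for three ports, and graphs of bounded genus are a natural next case. The polynomial in Theorem 3 has high degree, and a faster algorithm would be needed for mining large datasets. Finally, we have treated matching only. The minimal language problem for solid patterns, which is the other algorithmic ingredient of polynomial time inductive inference from positive data, is not resolved here.
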